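\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algpseudocode}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}

\title{\bf A Sharp Logarithmic Limit on the Detectable Envelope Dimension in High-Dimensional Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictor envelope models place the regression coefficient in the span of a few eigenvectors of the predictor covariance matrix. We determine when data can contradict such a model. Our setting has one response, Gaussian predictors whose number is proportional to the sample size $n$, unknown eigenvectors, and eigenvalues that regularly fill a compact interval in $(0,\infty)$. For each unit coefficient vector and each $u$, we define a misfit $\Delta_u$ from the envelope scores and the hyperbolic geometry of an explicit planar domain. If $\Delta_u\le n^{-1/2-\epsilon}$, no rotation-invariant procedure can asymptotically distinguish the regression from one with envelope dimension at most $u$. If $\Delta_u\ge n^{-1/2+\epsilon}$, a data-driven test rejects dimension $u$. Consequently, every regression in this setting is indistinguishable from an envelope model of dimension at most $(\kappa+\epsilon)\log n$. The constant $\kappa$ is given by a conformal modulus and cannot be lowered. In particular, any limiting prediction risk that an equivariant estimator has when the envelope dimension is proportional to $n$ also occurs when that dimension is logarithmic in $n$.
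\end{abstract}

\section{Introduction}
An envelope separates the variation that matters for a regression from the variation that does not \citep{CLC}. For predictor reduction, the envelope is spanned by eigenvectors of the predictor covariance matrix, and its dimension $u^*$ is the population number of partial least squares (PLS) components \citep{Helland,CHS}. This number governs the efficiency gain of envelope estimators and enters the theory of PLS prediction \citep{CF}. When the number of predictors $p$ is fixed, it can be selected consistently \citep{ZM}.

Recent work has taken envelopes into high dimensions by ranking principal components (PCs) according to their envelope scores. The NIECE estimator of \citet{ZDM} keeps the PCs with the largest scores, and the EgReg estimator of \citet{JK} uses the scores to set the amount of shrinkage. \citet{JK} also introduced the regime $u^*/n\to\gamma\in(0,\infty)$ and found a double descent in $\gamma$ for NIECE. Their limit theory treats the covariance matrix and the scores as known. This leaves a basic question open. When both must be learned from the sample, how much of a large envelope is visible in the data?

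In this paper, we answer that question for Gaussian predictors with $p$ proportional to $n$, one response, and a spectrum that fills an interval (Assumption \ref{asm}). For every unit coefficient vector and every $u$, we identify a quantity $\Delta_u$ that decides, up to a factor $n^{\epsilon}$, whether the hypothesis $u^*\le u$ can be rejected. Below the boundary, we construct an envelope model of dimension at most $u$ whose randomly rotated data are close to the original in total variation. This remains true if the eigenvalues and the coefficient vector itself are revealed. Above the boundary, a test that uses only the sample succeeds. It follows that the largest detectable envelope dimension is
\[
(1+o(1))\,\frac{\log n}{4\log\Lambda},
\]
where $\Lambda>1$ is a conformal invariant determined by the limiting spectrum and the ratio $p/n$.

The closest lower bounds we know concern other functionals. \citet{KV} estimate the moments $\beta'\Sigma^k\beta$ and study the sample size needed to learn the noise level when $n<p$. \citet{Lu} bounds the error of estimating a linear functional in the proportional regime by mixing over spiked precision matrices. \citet{FOW} match moments of Haar mixtures in quantum spectrum estimation. These are worst-case bounds for specially constructed models, whereas ours holds at a prescribed covariance matrix and a prescribed coefficient vector. On the prediction side, limiting risks of fixed spectral filters depend on the scores only through their limiting distribution \citep{GR,SKD}, and Krylov spaces of dimension $O(\log n)$ approach the risk of the best analytic filter \citep{LGH}. Those results compare risks within a class of estimators. We compare the laws of the data, which covers all equivariant estimators and invariant tests at once. To our knowledge, neither this comparison nor the exact threshold has appeared before.

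Section \ref{sec:setup} reviews envelope scores and states our assumptions. Section \ref{sec:method} defines the misfit and a lower confidence bound for $u^*$. Section \ref{sec:theory} gives the main results, and Section \ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{Predictor Envelopes and Invariance}\label{sec:setup}
We observe $n$ independent copies of $(y,x)$ from the model
\begin{equation}\label{model}
y=x'\beta+\varepsilon,\qquad x\sim N_p(0,\Sigma),
\end{equation}
and collect them in $Y\in\R^n$ and $X\in\R^{n\times p}$. The error is independent of $x$ and has a fixed law with mean zero and finite fourth moment. Unless stated otherwise, $\|\beta\|=1$. The quantities $p$, $\Sigma$ and $\beta$ depend on $n$.

\subsection{Review of envelope scores}
Let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $\Sigma$. The predictor envelope is the smallest reducing subspace of $\Sigma$ that contains $\operatorname{Cov}(x,y)=\Sigma\beta$. The envelope scores of \citet{ZDM} are $\phi_j=(v_j'\Sigma\beta)^2$. We record them in the \emph{score measure}
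\[
\mu=\sum_{j=1}^p\phi_j\,\delta_{\lambda_j}.
\]
The envelope is spanned by the projections of $\beta$ onto the eigenspaces of $\Sigma$. Its dimension $u^*(\beta)$ is therefore the number of atoms of $\mu$.

\begin{asm}\label{asm}
We have $p=\rho n+O(1)$ for some $\rho\in(0,\infty)$. All $\lambda_j$ lie in an interval $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Their empirical distribution function is uniformly within $O(1/n)$ of a distribution $H$ on $J$ whose density is bounded away from zero on $J$.
\end{asm}

This holds when the eigenvalues are equally spaced quantiles of such an $H$. It also holds for AR(1) covariance matrices with nonzero correlation \citep{GS}, one of the designs simulated by \citet{JK}.

\subsection{Unknown eigenvectors}
A statistic is \emph{invariant} if it is unchanged when $X$ is replaced by $XO$, for any orthogonal $O$. An estimator is \emph{equivariant} if $\hat\beta(XO,Y)=O'\hat\beta(X,Y)$. The singular values of $X$, the sample envelope scores and the envelope likelihood ratio statistics are invariant. PC regression, ridge, PLS, NIECE and EgReg are equivariant, with or without cross-validation, provided that the columns of $X$ are not rescaled separately.

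Let $O$ be uniformly distributed on the orthogonal group, independently of $X$, and write
\[
\PP^{\,n}_\beta=\text{the law of }(XO,\ O'\beta).
\]
This is the experiment in which the eigenvectors are hidden and the coefficient vector is revealed. Since $X\beta=(XO)(O'\beta)$, it determines the law of every invariant statistic of $(X,Y)$. It also determines the behavior of any other procedure, averaged over orientations of the model. We write $\TV$ for total variation distance.

\section{Measuring and Detecting Envelope Misfit}\label{sec:method}
Sampling blurs the score measure over a region of the complex plane. Define
\[
\Psi(w)=\rho\int\frac{t^2}{|t-w|^2}\,dH(t),\qquad \Omega=\{w\in\C:\Psi(w)>1\}.
\]
The function $\Psi$ is infinite on $J$. It decreases, with nonzero derivative, as $w$ moves vertically away from the real axis or along the real axis away from $J$. Hence $\Omega$ contains $J$, is symmetric about the real axis, and is bounded by an analytic Jordan curve. Let $\zeta$ map $\Omega$ conformally onto the unit disc, with $\zeta(\bar w)=\overline{\zeta(w)}$. The pseudo-hyperbolic distance between $s,t\in J$ is
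\[
h(s,t)=\frac{|\zeta(s)-\zeta(t)|}{1-\zeta(s)\zeta(t)}.
\]

\begin{defn}
The \emph{envelope misfit} at dimension $u$ is
\[
\Delta_u(\beta)=\min_{t_1,\dots,t_u\in J}\ \sum_{j=1}^p\phi_j\prod_{k=1}^u h(\lambda_j,t_k)^2 .
\]
\end{defn}

The misfit vanishes exactly when $u^*\le u$. Because it involves a product of distances, it decays geometrically in $u$ even when all scores are equal.

To detect misfit, we estimate the Stieltjes transform of $\mu$. For a finite measure $\nu$, let $s_\nu(w)=\int(t-w)^{-1}d\nu(t)$. Algorithm \ref{algo} reports the fewest atoms compatible with the estimate, following the one-sided approach of \citet{Donoho}. It requires no knowledge of $H$, $J$ or the noise level, and its output is invariant.

\begin{algorithm}[h]
\caption{Lower confidence bound for the envelope dimension}\label{algo}
\begin{algorithmic}[1]
\State For $z$ in the upper half-plane $\C_+$, let $\tilde G(z)=(XX'/n-zI)^{-1}$.
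\State Set $\hat\omega(z)=-n/\tr\tilde G(z)$ and $\hat s(z)=\{Y'Y+\hat\omega(z)\,Y'\tilde G(z)Y\}/n$.
\State With $\chi(z)=1+|z|+1/\im z$, call a finite positive measure $\nu$ on $\R$ \emph{feasible} if
\[
|\hat s(z)-s_\nu(\hat\omega(z))|\le n^{-1/2}(\log n)\,\chi(z)^{14}\quad\text{for all }z\in\C_+ .
\]
\State \textbf{Output:} $\hat u$, the least number of support points of a feasible measure ($\hat u=0$ if none is feasible).
\end{algorithmic}
\end{algorithm}

\section{Theory}\label{sec:theory}
We first locate the detection boundary for an individual regression. We then derive the logarithmic limit and its consequence for prediction.

\subsection{The detection boundary}
\begin{thm}\label{thm:twin}
Suppose that Assumption \ref{asm} holds and that $\Delta_u(\beta)\le n^{-1/2-\epsilon}$ for a sequence $u=u_n$ and a fixed $\epsilon>0$. Then there are a constant $c_*>0$ and unit vectors $\beta^\circ$, each in the span of at most $u$ of the $v_j$, such that
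\[
\TV\big(\PP^{\,n'}_\beta,\ \PP^{\,n'}_{\beta^\circ}\big)\to0\quad\text{for }n'=\lceil(1+c_*)n\rceil ,
\]
and hence also for $n'=n$. Moreover, $\beta^{\circ\prime}\Sigma\beta^\circ=\beta'\Sigma\beta+o(n^{-1/2})$.
\end{thm}

The two regressions share the same $\Sigma$. Any invariant test of $u^*\le u$ whose size is at most $\alpha+o(1)$ therefore has power at most $\alpha+o(1)$ at $\beta$, even if it is designed for the true eigenvalues. The response does not appear in $\PP^{\,n}_\beta$. The conclusion thus applies to any fixed conditional law of $y$ given $x'\beta$, including logistic regression and regression without noise.

\begin{thm}\label{thm:test}
(i) For each constant $A$, $\Pr(\hat u\le u^*)\to1$ uniformly over models \eqref{model} with $p\le An$, $\|\Sigma\|\le A$ and $\|\beta\|\le A$.

(ii) If Assumption \ref{asm} holds and $\Delta_u(\beta)\ge n^{-1/2+\epsilon}$ for a sequence $u=u_n$ and a fixed $\epsilon>0$, then $\Pr(\hat u>u)\to1$.
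\end{thm}

Rejecting when $\hat u>u$ therefore has vanishing size, and it attains the boundary of Theorem \ref{thm:twin} up to an arbitrarily small power of $n$.

The difficulty in Theorem \ref{thm:twin} is that the likelihood is an integral over the whole orthogonal group, with no small parameter in which to expand. We split off a small isotropic Gaussian component of $X$, a device from random matrix universality \citep{Johansson}. Inside a narrow window of singular values this component dominates, and an expansion becomes available. Patching the windows together shows that the experiment depends on $\beta$ only through $O(\log n)$ quadratic forms in the remaining part of $X$. A central limit theorem then couples these forms for $\beta$ and $\beta^\circ$. The isotropic component can be arbitrarily small, so the constants lost in the expansion do not affect the boundary.

\subsection{The logarithmic limit}
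The doubly connected domain $\Omega\setminus J$ is conformally equivalent to exactly one annulus $\{1<|w|<\Lambda\}$. Put
\[
\kappa=\frac{1}{4\log\Lambda}.
\]
We call the scores \emph{diffuse} if $\mu(J')\ge n^{-o(1)}$, uniformly over intervals $J'\subset J$ of length $(\log n)^{-4}$. For example, it is enough that every $k$th score, in order of the eigenvalues and for fixed $k$, is at least a constant multiple of $1/p$.

\begin{thm}\label{thm:log}
Suppose that Assumption \ref{asm} holds.

(i) For every $\epsilon>0$ and every sequence of unit vectors $\beta$, the conclusion of Theorem \ref{thm:twin} holds with $u=\lfloor(\kappa+\epsilon)\log n\rfloor$.

(ii) If the scores are diffuse, then $\hat u/\log n\to\kappa$ in probability. In particular, (i) fails for every constant smaller than $\kappa$.
\end{thm}

\begin{remark}
The constant can be small. Let $\rho=1$ and let $H$ be uniform on $[1,2]$. Jensen's inequality under the law proportional to $t^2dH$ shows that $\Omega$ contains the disc $|w-3/2|\le1.39$. This disc contains the ellipse with foci $1$ and $2$ whose semi-axes sum to $2.65$. Hence $\Lambda\ge5.3$ and $\kappa<0.15$. At $n=p=10^6$, the leading term $\kappa\log n$ is below $2.1$.
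\end{remark}

\subsection{Limiting prediction risk}
As in \citet{JK}, let $R(\hat\beta|X)=\E[(\hat\beta-\beta)'\Sigma(\hat\beta-\beta)\mid X]$.

\begin{cor}\label{cor:risk}
Under Assumption \ref{asm}, let $\beta^\circ$ be given by Theorem \ref{thm:log}(i). For every equivariant estimator, $R(\hat\beta|X)$ converges in probability to a constant $R_\infty\in[0,\infty]$ under $\beta$ if and only if it does so under $\beta^\circ$.
\end{cor}

Take $\beta$ with $u^*/n\to\gamma\in(0,1)$. Least squares on the known envelope has limiting risk $\operatorname{Var}(\varepsilon)\gamma/(1-\gamma)$ under $\beta$ and limiting risk zero under $\beta^\circ$. By Corollary \ref{cor:risk}, no equivariant estimator shows this difference. Its limiting risk may depend on where the scores lie in the spectrum, but every value reached with $\gamma>0$ is also reached with $\gamma=0$.

\section{Discussion}\label{sec:disc}
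Under Assumption \ref{asm}, an envelope of dimension $(\kappa+\epsilon)\log n$ places no asymptotically testable restriction on a Gaussian regression with unknown eigenvectors. A failure to reject a small envelope dimension is then weak evidence that most components are immaterial. The same conclusion can be reached when every component is material.

Our results have several limits. They concern one response and Gaussian predictors, and non-Gaussian components may carry extra information about the eigenvectors. They exclude isolated spikes and rapidly decaying spectra, where individual eigenvectors can be estimated. They leave open the window $\Delta_u=n^{-1/2+o(1)}$. Finally, Algorithm \ref{algo} serves to show that the boundary is attainable, and we have not studied its computation or its finite-sample performance.

\appendix
\section{Theoretical Proofs}
We take $\Sigma$ to be diagonal and $n$ to be large. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$. Let $S=X'X/n$, $G(z)=(S-z)^{-1}$ and $\hat m=n^{-1}\tr\tilde G=-1/\hat\omega$.

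\subsection{The domain and the approximating envelope}
Let $\Theta(w)=w-\rho\int tw(t-w)^{-1}dH(t)$. The spectral distribution of $XX'/n$ converges to a law with Stieltjes transform $m=-1/\omega$, where for $z\in\C_+$ the point $\omega(z)$ is the unique solution of $\Theta(w)=z$ in $\C_+$ \citep{Silverstein}. Let $w_-<w_+$ be the real points of $\partial\Omega$, and put $E_\pm=\Theta(w_\pm)$.

\begin{lem}\label{lem:mp}
Under Assumption \ref{asm}:

(i) $\omega$ extends to a conformal map of $\C\setminus[E_-,E_+]$ onto $\C\setminus\bar\Omega$, and $\im\omega(x+i0)\ge c\{(x-E_-)(E_+-x)\}^{1/2}$ on $[E_-,E_+]$.

(ii) $E_-\ge0$, with equality exactly when $\rho=1$. If $\rho>1$, then $\omega(0)<0$.

(iii) Fix $\tau>0$. With probability $1-O(e^{-cn})$, all nonzero eigenvalues of $S$, and of its principal submatrices of order $p-2$, lie within $\tau$ of $[E_-,E_+]$.
\end{lem}

\begin{proof}
We have $\im\Theta(w)=(1-\Psi(w))\im w$, and $\Theta'=1-\Psi$ on $\R\setminus J$. So $\Theta$ maps $\C_+\setminus\bar\Omega$ bijectively onto $\C_+$, and it is increasing on the two real rays outside $\bar\Omega$. This gives the conformal map. As $\partial\Omega$ is analytic, $\omega$ composed with the Joukowski map of $[E_-,E_+]$ extends conformally across the unit circle. This gives the square root bound.

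For (ii), the equation $\Psi(w_-)=1$ yields $E_-=\rho w_-^2\int t(t-w_-)^{-2}dH(t)$. Since $\Psi(0)=\rho$, the sign of $w_-$ is that of $1-\rho$. Also $\omega(0)<w_-$ when $E_->0$.

For (iii), define $\Theta_n$ from $p/n$ and the empirical distribution of the $\lambda_j$. If $w\notin J\cup\{0\}$ is real and $\Theta_n'(w)>0$, then $\Theta_n(w)$ lies outside the support of the associated Marchenko--Pastur law \citep{SC}. Since $\Theta_n\to\Theta$ locally uniformly off $J$, every compact interval in $(0,\infty)\setminus[E_-,E_+]$ is eventually separated from that support. By \citet{BS}, such an interval contains no eigenvalue with probability tending to one. The nonzero eigenvalues also lie between $\lambda_\pm(1\pm\sqrt\rho)^2+o_P(1)$. The same argument applies to any sequence of the submatrices. Gaussian concentration of the extreme singular values and a union bound give the stated probability.
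\end{proof}

The map $\zeta$ extends conformally across $\partial\Omega$. For $r$ near $1$, let $\Omega_r=\{|\zeta|<r\}$, and define $h_r$ and $\Delta_{u,r}$ with $\zeta/r$ in place of $\zeta$. Since $\max_{J\times J}h<1$, there is a constant $C_0$ such that $\Delta_u\le1/n$ for $u\ge\lfloor C_0\log n\rfloor$. Also $h_r/h\to1$ uniformly on $J\times J$ as $r\to1$. Given $\epsilon>0$, every fixed $r$ close enough to $1$ therefore satisfies
\begin{equation}\label{distort}
n^{-\epsilon/2}\Delta_u\le\Delta_{u,r}\le n^{\epsilon/2}\Delta_u\qquad\text{for }u\le C_0\log n .
\end{equation}

The next lemma is a rational Gauss quadrature bound of a classical kind \citep{Gonchar,GM}.

\begin{lem}\label{lem:quad}
Fix $r$ near $1$. Let $\nu$ be a probability measure on $J$, let $t_1,\dots,t_u\in J$ with $u\ge1$, and put $\Delta=\int\prod_kh_r(t,t_k)^2d\nu(t)$. There is a probability measure $\nu^\circ$ on $J$ with at most $u$ support points such that $|\int g\,d(\nu-\nu^\circ)|\le C\Delta\sup_{\Omega_r}|g|$ for all $g$ analytic on $\Omega_r$.
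\end{lem}

\begin{proof}
Use $\zeta/r$ as the coordinate, so that $\Omega_r$ is the unit disc and $J\subset(-1,1)$. Let $Q(t)=\prod_k(1-t_kt)$ and $B(t)=\prod_k(t-t_k)/Q(t)$, so that $\Delta=\int B^2d\nu$. In $L^2(\nu)$, let $T$ be multiplication by $t$. Let $\Pi$ project onto $\mathcal V=\{P/Q:\deg P<u\}$, and let $T_0$ be the compression of $T$ to $\mathcal V$. The spectral measure $\nu_0$ of $T_0$ at $\Pi1$ has at most $u$ support points, all in $J$. It is nonzero because $1/Q>0$.

For $|z|=1$, put $\ell=B/B(z)$ and $f(t)=(1-\ell(t))/(z-t)$. Then $f\in\mathcal V$ and $\|\ell\|^2=\Delta$. Moreover $1=(z-T)f+\ell$ and $\Pi1=(z-T_0)f+\Pi\ell$. Substitute these into the bilinear form $[f_1,f_2]=\int f_1f_2\,d\nu$. The terms containing $f$ cancel, leaving
\[
[1,(z-T)^{-1}1]-[\Pi1,(z-T_0)^{-1}\Pi1]=[\ell,(z-T)^{-1}\ell]-[\Pi\ell,(z-T_0)^{-1}\Pi\ell].
\]
Thus $|s_\nu-s_{\nu_0}|\le C\Delta$ on the unit circle, and Cauchy's formula gives the claim for $\nu_0$. Taking $g=1$ shows that normalizing $\nu_0$ at most doubles the bound.
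\end{proof}

\subsection{Logarithmically many moments determine the experiment}
The following lemma uses the small-coupling contraction of the Schwinger--Dyson equations \citep{CGM}, with weights in the spirit of \citet{Chatterjee}. We need a version for finite dimension with an exponentially small error.

\begin{lem}\label{lem:sd}
For symmetric $d\times d$ matrices $A$ and $B$, let $F(A,B)=\log\E\exp\tr(OAO'B)$, where $O=\diag(1,U)$ and $U$ is Haar orthogonal. There are absolute constants $\theta,c,C_2>0$ with the following property. Suppose that $A_1$ and $A_2$ have the same eigenvalues, that $\|A_1\|\le1$ and $\|B\|\le\theta d$, and that $L$ is an integer with $1\le L\le cd$. If $|(A_1^k)_{11}-(A_2^k)_{11}|\le\Delta$ for all $k\le L+2$, then
\[
|F(A_1,B)-F(A_2,B)|\le C_2d^2\,(2^{-L}+C_2^L\Delta).
\]
\end{lem}

\begin{proof}
Let $N=d-1$. Let $A_0,B_0$ be the lower right $N\times N$ blocks of $A,B$, and let $a_0,b_0$ be the lower left columns. Then $\tr(OAO'B)=A_{11}B_{11}+f(U)$, where
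\[
f(U)=4\theta N\{\tr(UA_0U'\bar B)+\tr(U\bar C)\},\qquad \bar B=\frac{B_0}{4\theta N},\quad \bar C=\frac{a_0b_0'}{2\theta N}.
\]
The matrices $A_0$, $\bar B$ and $\bar C$ have norm at most one. Regard $U$ as a map from one copy of $\R^N$ to a second. Then $A_0$ acts on the first copy, $\bar B$ acts on the second, and $\bar C$ maps the second to the first.

A \emph{loop} is $N^{-1}$ times the trace of a cyclically composable word in $U,U',A_0,\bar B,\bar C,\bar C'$. Its \emph{length} counts the letters $U,U'$, and its \emph{degree} counts the letters $A_0,\bar C,\bar C'$. Every loop is bounded by one. Give a loop of length $k$ the weight
\[
\wt(0)=1,\qquad \wt(k)=100^{k-1}(k^{-2}+N^{-1})\quad(k\ge1),
\]
and give a product of loops the product of their weights. The weights increase with $k$. For $1\le k,l\le N$ they satisfy
\begin{equation}\label{weights}
\begin{gathered}
\sum_{i=1}^{k-1}\wt(i)\wt(k-i)\le0.18\wt(k),\\
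\wt(k+l)\le100N\wt(k)\wt(l),\qquad \wt(k+2)\le10^4\wt(k).
\end{gathered}
\end{equation}
For the first bound, use $(k-i)^{-2}\le4k^{-2}$ when $i\le k/2$, and $8(\pi^2/6+1/2)<18$.

Let $\E_t$ denote expectation under Haar measure tilted by $e^{tf}$, for $t\in[0,1]$. For a product of loops, take the absolute difference between its $\E_t$ expectations for $A=A_1$ and $A=A_2$, and divide by its weight. Let $\epsilon_D$ be the supremum of this ratio over $t$ and over products of total degree at most $D$ and total length at most $2D$. Clearly $\epsilon_D\le2$. Fix such a product, with $D<L$.

Suppose first that its length is zero. It then depends on $A$ through at most $D$ factors of the form $N^{-1}\tr A_0^k$ or $a_0'A_0^ka_0$, with $k\le D$. Write the projection onto the last $N$ coordinates as the identity minus a rank one projection, and expand. Apart from a multiple of $\tr A^k$, each factor becomes a sum of at most $2^{k+1}$ products of moments $(A^j)_{11}$, of total order at most $k+2$. The difference is therefore at most $C^L\Delta$.

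Otherwise, after a cyclic shift and possibly a transposition, one loop equals $N^{-1}\tr W$ for a word $W$ of length $k\ge1$ that starts with $U$. Let $\mathcal R$ be the product of the other loops. For $i\ne j$, let $T_{ij}$ have entry $1$ at $(i,j)$, entry $-1$ at $(j,i)$, and zeros elsewhere. Let $\partial_{ij}$ be the derivation with $\partial_{ij}U=T_{ij}U$ and $\partial_{ij}U'=-U'T_{ij}$. Haar invariance gives
\[
\sum_{i\ne j}\E\,\partial_{ij}\big(W_{ij}\,\mathcal R\,e^{tf}\big)=0 .
\]
We expand this with the identities
\begin{align*}
\sum_{i\ne j}(V_1T_{ij}V_2)_{ij}&=\tr V_1\tr V_2-\tr(V_1'V_2),\\
\sum_{i\ne j}W_{ij}\tr(T_{ij}V)&=\tr(WV)-\tr(W'V).
\end{align*}
All of $W,V,V_1,V_2$ act on the second copy, so the new words are composable. The first letter of $W$ contributes $N(N-1)$ times the original product. Up to signs, the remaining terms are as follows.
\begin{itemize}
\item The $j$th letter $U$ or $U'$ of $W$, for $2\le j\le k$, splits the loop in two, with coefficient $N^2$. The two lengths are at most $j-1$ and $k-j+1$, because a letter $U'$ cancels the initial $U$ inside $\tr V_1$. The same letter also gives one loop of length $k$, with coefficient $N$.
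\item Each letter $U$ or $U'$ of another loop gives two terms with coefficient $1$, in which that loop merges with $W$.
\item The factor $e^{tf}$ gives six terms with coefficient at most $4\theta N^2$. In each, $W$ gains one in degree and at most two in length.
\end{itemize}
The coefficients are the same for $A_1$ and $A_2$. Subtract the two identities and apply \eqref{weights}. The weighted difference is at most
\[
\frac{0.18N+402D}{N-1}\,\epsilon_D+C\theta\,\epsilon_{D+1}\le\tfrac12\epsilon_D+\tfrac14\epsilon_{D+1}
\]
when $c$ and $\theta$ are small. Hence $\epsilon_D\le\max(C^L\Delta,\epsilon_{D+1}/2)$, which gives $\epsilon_1\le C^L\Delta+2^{2-L}$. The lemma follows from $F=A_{11}B_{11}+\int_0^1\E_tf\,dt$.
\end{proof}

Fix $\delta>0$. For an $n\times p$ matrix $M$ and a unit vector $a$, let $\LL(M,a)$ be the law of
\[
\big(O_1(M+\sqrt\delta Z)O_2,\ O_2'a\big),
\]
where $Z$ is standard Gaussian and $O_1,O_2$ are Haar orthogonal, all independent. Let $\sigma_j$ be the nonzero singular values of $M/\sqrt n$, with right singular vectors $\hat v_j$. For a polynomial $P$, put $P[M]=\sum_jP(\sigma_j)\hat v_j\hat v_j'$. The law $\LL(M,a)$ depends only on the $\sigma_j$ and the weights $(\hat v_j'a)^2$. If $W$ is the planar rotation taking $a$ to a unit vector $b$, then $\LL(M,b)=\LL(MW,a)$. Comparing two Gaussian shifts gives
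\begin{equation}\label{shift}
\TV\big(\LL(M,a),\LL(M,b)\big)\le\frac{\|M-MW\|_F}{2\sqrt\delta}\le\frac{\|M\|\,\|a-b\|}{\sqrt\delta}.
\end{equation}

\begin{lem}\label{lem:moments}
Fix $\delta,c_0>0$ and a nondegenerate compact interval $I\subset(0,\infty)$. There are $\eta,C_1>0$ such that the following holds with $K=\lceil C_1\log n\rceil$. Suppose that all $\sigma_j$ lie within $\eta$ of $I$, and that each subinterval of $I$ of length $\eta$ contains at least $c_0\eta^{3/2}n$ of them. If unit vectors $a,b$ satisfy $a'P[M]a=b'P[M]b$ whenever $\deg P\le2K$, then $\TV(\LL(M,a),\LL(M,b))\le C/n$.
\end{lem}

\begin{proof}
Take $M$ to be diagonal, and let $L=\lceil3\log_2n\rceil$. Choose a small $\eta$ that divides the length of $I$. Cut the $\eta$-neighborhood of $I$ into pieces of length $\eta$. The $l$th \emph{window} is the $2\eta$-neighborhood of the $l$th piece. It has a center $\bar\sigma$ and contains $d\ge c_0\eta^{3/2}n$ of the $\sigma_j$.

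\emph{One window.} Consider two weight vectors that agree outside a window and have the same positive mass inside it. Normalize their restrictions to the window, and suppose that the resulting moments of $(\sigma-\bar\sigma)/(3\eta)$ differ by at most $C_2^{-L}n^{-3}$ up to order $L+2$. We claim that the two laws $\LL$ are within $C/n$.

In each experiment, apply one orthogonal matrix to both the rows and the columns indexed by the window. Choose it so that this part of the unit vector points along the first axis, and follow it by a Haar matrix $O=\diag(1,U)$. This leaves $\LL$ unchanged and makes the two unit vectors equal. The two matrices $M+\sqrt\delta Z$ now differ in law only in one $d\times d$ block, which is independent of the other entries. After subtracting $\sqrt n\bar\sigma$ from its diagonal, the block is
\[
V=3\eta\sqrt n\,OA_iO'+\sqrt\delta Z_d\qquad(i=1,2),
\]
where $Z_d$ is standard Gaussian and $A_1,A_2$ satisfy the conditions of Lemma \ref{lem:sd} with $\Delta=C_2^{-L}n^{-3}$. Since $\|A_1\|_F=\|A_2\|_F$, the log likelihood ratio is $F(A_1,B)-F(A_2,B)$, with $B=3\eta\sqrt n(V+V')/(2\delta)$. With probability $1-O(e^{-cd})$,
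\[
\|B\|\le9\eta^2n/\delta+9\eta\sqrt{nd/\delta}\le9\{\eta^{1/2}/(c_0\delta)+\eta^{1/4}/\sqrt{c_0\delta}\}\,d .
\]
We fix $\eta$ so that this is at most $\theta d$. On this event the log likelihood ratio is $O(1/n)$, which proves the claim.

\emph{Patching.} Identify the $\eta$-neighborhood of $I$ affinely with $[0,1]$. Let $q_l(\sigma)$ be the probability that $\mathrm{Binomial}(K,\sigma)/K$ falls in the $l$th piece. These polynomials have degree at most $K$, are nonnegative on the neighborhood, and sum to one. By Hoeffding's inequality, $q_l\le e^{-cK}$ on the part of the neighborhood outside the $l$th window.

Let $w_j=(\hat v_j'a)^2$ and $w_j^\circ=(\hat v_j'b)^2$. Pass from $w$ to $w^\circ$ through the nonnegative weights
\[
w^{(l)}_j=w_j+\sum_{k\le l}q_k(\sigma_j)(w_j^\circ-w_j).
\]
By hypothesis, $w^{(l)}-w^{(l-1)}$ annihilates all polynomials of degree at most $K$. In particular, the total mass is preserved. The $\ell^1$ norm of this difference outside the $l$th window is at most $2e^{-cK}$. If $K\ge L+2$, the unnormalized moments inside the window, of orders $0$ to $L+2$, therefore change by at most $C^Le^{-cK}$. Choose $C_1$ so that both bounds are at most $n^{-10}\min(1,C_2^{-L})$.

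Unit vectors with weights $w$ and $\tilde w$ of equal total mass can be chosen within distance $\|w-\tilde w\|_1^{1/2}$. If $w^{(l-1)}$ has mass at most $n^{-3}$ in the window, then step $l$ costs $O(1/n)$ by \eqref{shift}. Otherwise, replace $w^{(l)}$ by $w^{(l-1)}$ outside the window, and rescale it inside so that the masses agree. This costs $o(1/n)$ by \eqref{shift}, and the claim for one window then applies. The number of steps is bounded.
\end{proof}

\subsection{Coupling the moments}
In this subsection, Assumption \ref{asm} holds with $\rho\ne1$. Let $I=[\sqrt{E_-},\sqrt{E_+}]$ and $K=\lceil C_1\log n\rceil$, for any fixed $C_1$. Let $\|P\|_I$ be the supremum norm on $I$, and let $\mathcal K$ be a compact set with $J\subset\mathcal K\subset\Omega$.

We write $U\prec V$, or $U=O_\prec(V)$, if $\Pr(|U|>n^{\epsilon}V)=O(n^{-D})$ for all $\epsilon,D>0$. We discard the exponentially unlikely event in Lemma \ref{lem:mp}(iii) without further comment. The variables below have polynomially bounded moments, so $\prec$ bounds pass to expectations.

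Suppose that $\deg P\le4K$ and $\|P\|_I\le1$. Bernstein's growth inequality gives $|P|\le(1+C\sqrt\tau)^{4K}$ within complex distance $\tau$ of $I$. Thus, for every $\epsilon>0$,
\begin{equation}\label{growth}
|P|\le n^\epsilon\quad\text{on a complex neighborhood of }I\text{ that does not depend on }n .
\end{equation}
By Lemma \ref{lem:mp}(iii), we may multiply $P$ by a smooth cutoff supported in this neighborhood. A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. Apply this to the even extension of the truncated $P$ and the symmetric dilation of $X$. It follows that $X\mapsto\sqrt nP[X]$ is $Cn^\epsilon$-Lipschitz. Hence, for every fixed matrix $B$,
\begin{equation}\label{subg}
\sqrt n\,\tr\{B(P[X]-\E P[X])\}\ \text{ is sub-Gaussian with scale }Cn^\epsilon\|B\|_F .
\end{equation}
Changing the signs of columns of $X$ shows that $\E P[X]$ is diagonal.

The next lemma is a quantitative form of standard resolvent calculations; compare \citet{BMP}.

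\begin{lem}\label{lem:res}
Let $P,Q$ have degree at most $4K$, with $\|P\|_I,\|Q\|_I\le1$. There are analytic functions $\varphi_P$ on $\Omega$ and $\psi_{PQ}$ on $\Omega^2$, of size $O_\prec(1)$ on $\mathcal K$ and $\mathcal K^2$, such that for $i\ne j$
\begin{align*}
\E P[X]_{jj}&=\varphi_P(\lambda_j)+O_\prec(n^{-1}),\\
n\E\{P[X]_{ij}Q[X]_{ij}\}&=\psi_{PQ}(\lambda_i,\lambda_j)+O_\prec(n^{-1/2}).
\end{align*}
For each unit vector $a$, with probability tending to one uniformly in $a$,
\begin{equation}\label{coercive}
a'(P^2)[X]\,a\ge cK^{-3}\|P\|_I^2\quad\text{for all real }P\text{ with }\deg P\le2K ,
\end{equation}
and, if $\rho>1$, the projection of $a$ onto the null space of $X$ has length at least $c$.
\end{lem}

\begin{proof}
Let $\Gamma$ be a contour around $[E_-,E_+]$ that excludes $0$ and is tight enough for \eqref{growth} to apply to $P(\sqrt z)$. Then $P[X]=-(2\pi i)^{-1}\oint_\Gamma P(\sqrt z)G(z)\,dz$. Near $\Gamma$, concentration gives $\hat m-\bar m\prec1/n$, where $\bar m=\E\hat m\to m$. Since $\omega(\Gamma)$ lies outside $\bar\Omega$, we have $|1+t\bar m|\ge c$ for $t\in J$.

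Let $T=\diag(\lambda_i,\lambda_j)$, and write columns $i,j$ of $X$ as $Z_2T^{1/2}$. Let $\tilde G_-$ be $\tilde G$ computed without these columns. By the Schur complement formula, the corresponding $2\times2$ block of $G$ is
\[
-z^{-1}\{1+\bar mT+T^{1/2}\Xi T^{1/2}\}^{-1},\qquad\Xi=n^{-1}Z_2'\tilde G_-Z_2-\bar m .
\]
Here $Z_2$ is standard Gaussian and independent of $\tilde G_-$, and $\tr\tilde G_--\tr\tilde G=O(1)$. Hence $\Xi\prec n^{-1/2}$ and $\E\Xi=O(1/n)$. With $\Pi=-z^{-1}(1+\bar mT)^{-1}$, the block equals
\begin{equation}\label{schur}
\Pi+z\,\Pi T^{1/2}\Xi T^{1/2}\Pi+O_\prec(1/n).
\end{equation}
Take expectations in $1+z\hat m=n^{-1}\sum_j(1+zG_{jj})$ and use Assumption \ref{asm}. This gives $\Theta(-1/\bar m)=z+O_\prec(1/n)$. By Lemma \ref{lem:mp}(i), $\bar m=m+O_\prec(1/n)$. We may therefore replace the entries of $\Pi$ by $g_z(\lambda_i)$ and $g_z(\lambda_j)$, where
\[
g_z(t)=\frac{\omega(z)}{z\,(t-\omega(z))}.
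\]
Furthermore,
\[
n\E\{\Xi_{12}(z)\Xi_{12}(w)\}=n^{-1}\E\tr\{\tilde G_-(z)\tilde G_-(w)\}=\frac{m(z)-m(w)}{z-w}+O_\prec(1/n).
\]
The two expansions now follow from \eqref{schur}. We take $\varphi_P(t)=-(2\pi i)^{-1}\oint P(\sqrt z)g_z(t)\,dz$, and we take $\psi_{PQ}(s,t)$ to be
\[
\frac{st}{(2\pi i)^2}\oint\!\!\oint P(\sqrt z)Q(\sqrt w)\,zw\,\frac{m(z)-m(w)}{z-w}\,g_z(s)g_z(t)g_w(s)g_w(t)\,dz\,dw .
\]
These functions do not depend on $\Gamma$. They are analytic on $\Omega$ and $\Omega^2$ because $\omega(\Gamma)$ avoids $\bar\Omega$, and \eqref{growth} bounds them.

For $t\in J$, collapsing $\Gamma$ onto the interval gives
\[
\varphi_P(t)=\int_{E_-}^{E_+}P(\sqrt x)\,\frac{t\im\omega(x+i0)}{\pi x\,|t-\omega(x+i0)|^2}\,dx .
\]
By Markov's polynomial inequality, $|P|\ge\|P\|_I/2$ on a subinterval of $I$ of length $c/K^2$. Lemma \ref{lem:mp}(i) then gives $\varphi_{P^2}(t)\ge cK^{-3}\|P\|_I^2$. Expand $P^2$ in the Chebyshev polynomials $P_0,\dots,P_{4K}$ of $I$. The coefficients are at most $2\|P\|_I^2$ in absolute value, so \eqref{subg} with $B=aa'$ proves \eqref{coercive}.

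Finally, the squared length of the null component is $\sum_ja_j^2(1-\varphi_1(\lambda_j))+O_\prec(n^{-1/2})$. The residues of $g_z(t)$ at $0$ and $\infty$ give $1-\varphi_1(t)=-\omega(0)/(t-\omega(0))$. This is bounded below when $\rho>1$.
\end{proof}

For a sign vector $e\in\{\pm1\}^p$, write $a_e=(e_ja_j)_j$.

\begin{lem}\label{lem:clt}
Let $a,b$ be unit vectors with $a_j^2,b_j^2\le n^{-1/4}$ for all $j$. Suppose that, for a fixed $\epsilon>0$ and all $g$ analytic on $\Omega$,
\begin{equation}\label{match}
\Big|\sum_j(a_j^2-b_j^2)g(\lambda_j)\Big|\le n^{-1/2-\epsilon}\sup_{\mathcal K}|g| .
\end{equation}
There is $c_1>0$ such that, for all $X$ in a set of probability $1-o(1)$, two uniform sign vectors $e,e^\circ$ can be coupled so that, with probability $1-o(1)$,
\[
|a_e'P[X]a_e-b_{e^\circ}'P[X]b_{e^\circ}|\le n^{-1/2-c_1}\|P\|_I\quad\text{whenever }\deg P\le2K .
\]
\end{lem}

\begin{proof}
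It suffices to treat the Chebyshev polynomials $P_k$, $k\le2K$. Let $D=\diag(a_j)$ and $Q_k=\sqrt nD(P_k[X]-\E P_k[X])D$. Then
\[
a_e'P_k[X]a_e=\sum_ja_j^2\,\E P_k[X]_{jj}+n^{-1/2}e'Q_ke .
\]
By Lemma \ref{lem:res} and \eqref{match}, the first terms for $a$ and $b$ differ by $O_\prec(n^{-1/2-\epsilon}+n^{-1})$.

From \eqref{subg} we have $(Q_k)_{ij}\prec|a_ia_j|$, so $\|Q_k\|_F\prec1$. We also have $\tr Q_k\prec\|D^2\|_F\le n^{-1/8}$. To bound the operator norm, sort the indices into $O(\log n)$ dyadic classes by the size of $a_j^2$, with one class for $a_j^2\le1/p$. A class with upper bound $s\le n^{-1/4}$ has at most $2/s$ members. By \eqref{subg} and a net argument, the block of $Q_k$ for classes $s_1,s_2$ has norm $O_\prec(\{s_1s_2(1/s_1+1/s_2)\}^{1/2})$. Hence $\|Q_k\|\prec n^{-1/8}$.

The map $X\mapsto Q_k$ has Lipschitz constant $O_\prec(n^{-1/4})$. The Gaussian Poincar\'e inequality thus gives $\operatorname{Var}\tr(Q_kQ_l)\prec n^{-1/2}$. By Lemma \ref{lem:res},
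\[
\E\tr(Q_kQ_l)=\sum_{i,j}a_i^2a_j^2\,\psi_{P_kP_l}(\lambda_i,\lambda_j)+O_\prec(n^{-1/4}).
\]
Apply \eqref{match} in each variable. With probability $1-o(1)$, all the numbers $\tr(Q_kQ_l)$ for $a$ and for $b$ then agree to within $n^{-1/8}$. Deleting the diagonals of the $Q_k$ changes these numbers, and each $e'Q_ke$, by $O_\prec(n^{-1/8})$. We delete them and fix an $X$ for which all these bounds hold.

What remains is a normal approximation of the type studied by \citet{deJong}. Let $\xi_k=e'Q_ke=\sum_je_j(Q_ke)_j$. The variable $(Q_le)_j$ does not involve $e_j$, and changing $e_j$ from $-1$ to $1$ adds $4(Q_le)_j$ to $\xi_l$. Average over $e_j$ and apply Taylor's formula. For smooth $f$, this gives
\[
\E\,\xi_kf(\xi)=2\sum_l\E\{e'Q_kQ_le\ \partial_lf(\xi)\}+O_\prec(n^{-1/8})\max|\partial^2f| ,
\]
because $\sum_j\E|(Q_le)_j|^3\le C\|Q_l\|\,\|Q_l\|_F^2$. The variable $e'Q_kQ_le$ has mean $\tr(Q_kQ_l)$ and standard deviation at most $2\|Q_k\|\,\|Q_l\|_F\prec n^{-1/8}$.

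Let $\xi^*$ be an independent centered Gaussian vector with covariances $2\tr(Q_kQ_l)$, computed for $a$. Differentiate $\E f(\sqrt t\,\xi+\sqrt{1-t}\,\xi^*)$ in $t$, and use the last display and Gaussian integration by parts. For both $a$ and $b$, we get
\[
|\E f(\xi)-\E f(\xi^*)|\prec n^{-1/8}\max(|\partial^2f|,|\partial^3f|).
\]
Take $f$ to be an indicator function convolved with a product of smooth bumps of width $n^{-1/40}$. The right side is then $O_\prec(n^{-1/20})$. So the two laws of $\xi$ are within Prokhorov distance $Cn^{-1/40}$ in the maximum norm, and Strassen's theorem provides the coupling.
\end{proof}

\subsection{Proofs of the main results}
\begin{proof}[Proof of Theorem \ref{thm:twin}]
We may assume that $\epsilon\le1/4$ and $1\le u\le C_0\log n$. Fix $r<1$ such that \eqref{distort} holds.

\emph{The envelope model.} Apply Lemma \ref{lem:quad} to $\nu=\sum_j\beta_j^2\delta_{\lambda_j}\le\lambda_-^{-2}\mu$, using the points that attain $\Delta_{u,r}$. By Assumption \ref{asm}, every subinterval of $J$ of length $C/n$ contains an eigenvalue. Move each atom of $\nu^\circ$ to a nearest $\lambda_j$, and let $\beta_j^\circ$ be the square root of the mass assigned to index $j$. Then $\beta^\circ$ is a unit vector with at most $u$ nonzero entries. For $g$ analytic on $\Omega_r$,
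\begin{equation}\label{twin}
\Big|\sum_j(\beta_j^2-\beta_j^{\circ2})g(\lambda_j)\Big|\le Cn^{-1/2-\epsilon/2}\sup_{\Omega_r}|g| .
\end{equation}
The choice $g(t)=t$ proves the last assertion of the theorem.

\emph{Spreading large coordinates.} Divide the ordered eigenvalues into consecutive groups of between $n^{1/4}$ and $3n^{1/4}$ members. Each group has width $O(n^{-3/4})$. At most $n^{1/4}$ groups carry a squared norm of $\beta$ exceeding $n^{-1/4}$. In each of these, apply a planar rotation that makes the coordinates equal. The resulting vector $a=W\beta$ has $a_j^2\le n^{-1/4}$, and $\|W'\Sigma W-\Sigma\|_F^2\le Cn^{1/4}n^{-3/2}$. For $n'\le2n$, the Kullback--Leibler divergence between $n'$ draws from $N(0,\Sigma)$ and from $N(0,W'\Sigma W)$ is therefore $O(n^{-1/4})$. Hence $\TV(\PP^{\,n'}_\beta,\PP^{\,n'}_a)\to0$. Construct $b$ from $\beta^\circ$ in the same way. Mass has moved by $O(n^{-3/4})$, so \eqref{twin} also holds for $a$ and $b$.

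\emph{Splitting off noise.} The minimum of $\Psi$ on $\bar\Omega_r$ exceeds one. We can therefore choose small $c_*>0$ and $\delta\in(0,\lambda_-)$ such that $\rho_0=\rho/(1+c_*)\ne1$ and
\[
\rho_0\int\frac{(t-\delta)^2}{|t-w|^2}\,dH(t)>1\quad\text{on }\bar\Omega_r .
\]
Write the $n'\times p$ design as $X_0+\sqrt\delta Z$, where $X_0$ has rows $N(0,\Sigma-\delta)$ and $Z$ is an independent standard Gaussian matrix. The design $X_0$ satisfies Assumption \ref{asm} with ratio $\rho_0$, and its domain contains $\mathcal K=\bar\Omega_r-\delta$. From now on, the preceding lemmas refer to $X_0$, with $n'$ in place of $n$. The law of the design is invariant under left rotations and sign changes of columns. Thus
\begin{equation}\label{mixture}
\PP^{\,n'}_a=\E\LL(X_0,a_e),\qquad\PP^{\,n'}_b=\E\LL(X_0,b_{e^\circ}),
\end{equation}
where each sign vector is uniform given $X_0$.

\emph{Matching the moments exactly.} By Lemma \ref{lem:mp}, the limiting density $\im\omega/(\pi|\omega|^2)$ of the nonzero eigenvalues vanishes at most like a square root at the two edges. So there is $c_0>0$ such that, for each fixed small $\eta$, the singular values of $X_0$ meet the conditions of Lemma \ref{lem:moments} with probability $1-o(1)$. Take $\eta$ and $K$ from that lemma, and couple $e,e^\circ$ by Lemma \ref{lem:clt}. By Fubini's theorem, for all $X_0$ in a set of probability $1-o(1)$, the last two conclusions of Lemma \ref{lem:res} hold for $a_e$ with conditional probability $1-o(1)$. We work on the intersection of these events.

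Let $w_j=(\hat v_j'a_e)^2$ and $w_j^\circ=(\hat v_j'b_{e^\circ})^2$. By \eqref{coercive}, there is a polynomial $q$ of degree at most $2K$ with
\[
\sum_jw_jq(\sigma_j)P(\sigma_j)=\sum_j(w_j^\circ-w_j)P(\sigma_j)\quad\text{whenever }\deg P\le2K .
\]
Taking $P=q$ gives $\|q\|_I\le CK^3n^{-1/2-c_1}$. By \eqref{growth} and Lemma \ref{lem:mp}(iii), we may also assume that $\max_j|q(\sigma_j)|\le n^{-1/2-c_1/2}$.

Define $\tilde a$ by multiplying the $\hat v_j$ coordinate of $a_e$ by $\{1+q(\sigma_j)\}^{1/2}$. If $\rho_0>1$, also rescale the null component of $a_e$ to the length of that of $b_{e^\circ}$. These lengths differ by $O(n^{-1/2-c_1})$, because their squares do and the first is bounded below. Then $\tilde a$ is a unit vector, $\|\tilde a-a_e\|=o(n^{-1/2})$, and
\[
\tilde a'P[X_0]\tilde a=b_{e^\circ}'P[X_0]b_{e^\circ}\quad\text{whenever }\deg P\le2K .
\]
By \eqref{shift} and Lemma \ref{lem:moments}, $\TV(\LL(X_0,a_e),\LL(X_0,b_{e^\circ}))\to0$ uniformly on our event. The theorem follows from \eqref{mixture} and the convexity of total variation.
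\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) It suffices to show that $\mu$ is feasible with probability tending to one. The Schur complement formula gives $G_{jj}=-1/\{z(1+\lambda_jm_j)\}$, where $m_j=n^{-1}Z_j'\tilde G_{-j}Z_j$. Here $\sqrt{\lambda_j}Z_j$ is column $j$ of $X$, and $\tilde G_{-j}$ omits that column. We have $\E|m_j-\hat m|\le C\chi/\sqrt n$. Both $z(1+\lambda_jm_j)$ and $z(1+\lambda_j\hat m)$ have imaginary part at least $\im z$. Hence
\[
\E\Big|G_{jj}+\frac1{z(1+\lambda_j\hat m)}\Big|\le C\chi^4/\sqrt n .
\]
The sum $\sum_{i\ne j}\beta_i\beta_jG_{ij}$ has mean zero by sign symmetry. Its standard deviation is at most $C\chi^2/\sqrt n$ by the Poincar\'e inequality. Since $SG=1+zG$, we obtain
\[
\E\Big|\beta'SG\beta-\sum_j\frac{\lambda_j\beta_j^2}{\lambda_j-\hat\omega}\Big|\le C\chi^5/\sqrt n .
\]
Restrict to the event $\|S\|\le C$, whose probability tends to one. On it, $|\hat\omega|\le1/\im\hat m\le C\chi^3$. Given $X$, the variable $Y'\tilde GY/n$ has mean $\beta'SG\beta+\operatorname{Var}(\varepsilon)\hat m$ and standard deviation at most $C\chi/\sqrt n$. The variable $Y'Y/n$ has mean $\beta'\Sigma\beta+\operatorname{Var}(\varepsilon)$ and standard deviation $O(n^{-1/2})$. Now
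\[
\hat\omega\hat m=-1,\qquad\lambda_j+\frac{\hat\omega\lambda_j}{\lambda_j-\hat\omega}=\frac{\lambda_j^2}{\lambda_j-\hat\omega}.
\]
So $f=\hat s-s_\mu\circ\hat\omega$ satisfies $\E|f(z)|\le C\chi^8/\sqrt n$ on this event. The area integral of $|f|\chi^{-11}$ over $\C_+$ is therefore $O_P(n^{-1/2})$. The function $f$ is analytic, and the mean value inequality on discs of radius $\im z/2$ gives $\sup_{\C_+}|f|\chi^{-13}=O_P(n^{-1/2})$. All constants depend only on $A$ and the error law. This proves (i).

(ii) The hypothesis forces $u\le C_0\log n$. Fix $r>1$ such that \eqref{distort} holds. Choose $r_1\in(1,r)$ such that $\Gamma=\Theta(\partial\Omega_{r_1})$ avoids $0$. This analytic curve meets the real axis at right angles, at two points $z_1,z_2$. By Lemma \ref{lem:mp}, $\hat\omega\to\omega$ in probability, uniformly near $\Gamma$. So with probability tending to one, $\hat\omega'$ is bounded on $\Gamma$, and the curve $\hat\omega(\Gamma)$ lies in $\Omega_r$, stays a fixed distance from $J$, and winds once around $J$. We may also assume that $\mu$ is feasible.

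Suppose that a measure $\nu$ with at most $u$ support points is feasible. Let $B$ be the Blaschke product in the coordinate $\zeta/r$ that vanishes at the atoms of $\nu$ in $\Omega_r$. Put
\[
g(w)=B(w)^2\,(w-\hat\omega(z_1))^{14}(w-\hat\omega(z_2))^{14}.
\]
Then $gs_\nu$ is analytic on $\Omega_r$, and $|g(\hat\omega(z))|\le C|\im z|^{14}$ on $\Gamma$. By conjugation, the feasibility bounds extend to the lower half of $\Gamma$. Cauchy's formula gives
\[
\int g\,d\mu=\frac1{2\pi}\Big|\oint_\Gamma g(\hat\omega)\,(s_\mu-s_\nu)(\hat\omega)\,\hat\omega'\,dz\Big|\le Cn^{-1/2}\log n .
\]
On the other hand, moving a real zero of $B$ to the nearest point of $J$, or adding a zero, can only decrease $|B|$ on $J$. Hence $\int g\,d\mu\ge c\Delta_{u,r}\ge cn^{-1/2+\epsilon/2}$. This is a contradiction for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
The hyperbolic Chebyshev constant of a compact set equals its hyperbolic capacity, which for $J\subset\Omega$ is $1/\Lambda$ \citep{Tsuji}. That is,
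\begin{equation}\label{cheb}
\min_{t_1,\dots,t_u\in J}\ \max_{t\in J}\ \prod_{k=1}^uh(t,t_k)=\Lambda^{-u+o(u)} .
\end{equation}
Thus $\Delta_u\le\lambda_+^2\Lambda^{-2u+o(u)}$ for every unit $\beta$. At $u=\lfloor(\kappa+\epsilon)\log n\rfloor$, this bound is $n^{-1/2-2\epsilon\log\Lambda+o(1)}$. Theorem \ref{thm:twin} gives (i).

For (ii), let $u=\lfloor(\kappa-\epsilon)\log n\rfloor$ with $0<\epsilon<\kappa$, and fix any $t_1,\dots,t_u\in J$. In the coordinate $\zeta$, the product in \eqref{cheb} is $|P|/Q$, where $\deg P=u$ and $|(\log Q)'|\le Cu$ on $J$. Take a subinterval of $J$ of length $c/u$ that contains a maximizer of the product. On it, $Q$ varies by a bounded factor. By Markov's polynomial inequality, $|P|$ is at least half of its maximum there on a further subinterval of length $c/u^3$. Diffuseness and \eqref{cheb} now give
\[
\Delta_u\ge n^{-o(1)}\Lambda^{-2u}\ge n^{-1/2+2\epsilon\log\Lambda-o(1)} .
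\]
Theorem \ref{thm:test}(ii) yields $\Pr(\hat u>u)\to1$. Conversely, Theorem \ref{thm:test}(i) shows that $\hat u\le(\kappa+\epsilon)\log n$ with probability tending to one under the vector $\beta^\circ$ from part (i). Since $\hat u$ is invariant, the same holds under $\beta$. The last argument also shows that (i) cannot hold with a smaller constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:risk}]
Compute $\hat\beta$ from the first $n$ of the $n'$ observations in Theorem \ref{thm:twin}, and put
\[
\tilde R=\frac1{n'-n}\sum_{i=n+1}^{n'}\E\big[\{x_i'(\hat\beta-\beta)\}^2\mid x_1,\dots,x_{n'}\big].
\]
By equivariance, $\tilde R$ is unchanged when the design and the coefficient vector are rotated together. Its laws under $\beta$ and $\beta^\circ$ are therefore within $o(1)$ in total variation. If $0<R(\hat\beta|X)<\infty$, then given $X$ the ratio $\tilde R/R(\hat\beta|X)$ has mean one and variance at most $2/(n'-n)$. If the risk is zero or infinite, then $\tilde R$ equals it almost surely. So $\tilde R$ and $R(\hat\beta|X)$ have the same limits in probability under either model, which proves the claim.
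\end{proof}

\end{document}
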